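# Kernel Learning with Ramp Loss: A Proof without Rademacher Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound of Chen, Liang and Jian for the empirical ramp risk minimizer over a ball of a reproducing kernel Hilbert space. It rests on one observation: adding an example to the training set cannot decrease the minimizer's margin on that example. This removes the absolute value from the Lipschitz inequality, and the remaining linear terms telescope in expectation. The proof needs no symmetrization, contraction inequality or $\psi$-transform. The only quoted tool is the bounded difference inequality.

## 1 Introduction

Ramp loss is hinge loss capped at a constant, so that no single example can cost too much. The cap destroys convexity. Chen, Liang and Jian [9, Theorem 3] showed that the kernel classifier minimizing this loss still has excess misclassification rate $O(1/\sqrt n)$, up to the approximation error. Their proof depends on two pieces of general theory:

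- First, ramp risk is compared with the misclassification rate through the $\psi$-transform of [3]. This requires piecewise formulas for the conditional risk and the computation of a biconjugate.
- Second, the estimation error is bounded by symmetrizing, removing the loss with the contraction inequality [13], and estimating the Rademacher complexity of the ball. The simplest earlier proofs we know of such bounds take the same three steps [4, 12, 16], including the recent account in [2, Theorems 9.7 and 9.8].

In this paper, we prove the theorem without either. The first piece reduces to a one-line inequality, obtained by a regrouping familiar from symmetric losses [8].¹ Our contribution is to replace the second by a telescoping sum over the minimizers for the first $0,1,\dots,n$ examples.

The ingredients of that sum have precedents. Comparing consecutive minimizers is the be-the-leader argument [11]. Monotonicity of non-convex minimizers is used in [1, 17], with respect to an added random perturbation, and gives dimension-dependent bounds there. Exchangeability is used as in leave-one-out analysis [5, 19], whose kernel bounds rely on convexity. Summing over sample sizes comes from online-to-batch conversion [7], and appears for minimum-norm interpolation in [15, Corollary 1]. We have not found the present combination in the literature.

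Section 2 fixes the notation, Section 3 states the results, and Section 4 concludes. The Appendix contains the complete proofs.

¹ We claim no novelty for this part. See [10] for calibration of ramp loss and [20] for the corresponding risk comparison for hinge loss.

## 2 Preliminaries

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times\{-1,+1\}$, and let $\eta(x)=\mathbb P[Y=+1\mid X=x]$. With $\operatorname{sign}(0)=+1$, the misclassification rate² and the Bayes classifier are

$$R(f)=\mathbb P[\operatorname{sign}f(X)\ne Y],\qquad f^\star=\operatorname{sign}(2\eta-1).$$

Fix any $s\le0$. The ramp loss

$$\phi(u)=\phi_s(u)=\min\{\max\{1-u,0\},\,1-s\}$$

is non-increasing and 1-Lipschitz. Write

$$R_\phi(f)=\mathbb E\,\phi(Yf(X)),\qquad \hat R_\phi(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)),$$

and let $R_\phi^\star$ be the infimum of $R_\phi$ over all measurable functions.

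Let $\mathcal K$ be a measurable kernel with $\sup_x\mathcal K(x,x)\le k$, where $k>0$, and let $\mathcal H_{\mathcal K}$ be its reproducing kernel Hilbert space (RKHS). For $\lambda>0$, put

$$\mathcal H=\{f\in\mathcal H_{\mathcal K}:\|f\|\le\lambda\},\qquad B=\lambda\sqrt k,$$

and let $\hat f_n$ be any minimizer of $\hat R_\phi$ over $\mathcal H$. As is customary, we take $\mathcal H_{\mathcal K}$ separable, so that the infima below are measurable. A remark at the end of the Appendix removes this convention.

Margins are linear in the vectors $Z_i=Y_i\mathcal K(X_i,\cdot)$. By the reproducing property, for $f\in\mathcal H$,

$$Y_if(X_i)=\langle f,Z_i\rangle,\qquad \|Z_i\|\le\sqrt k,\qquad |\langle f,Z_i\rangle|\le B. \tag{1}$$

Like [9], we pass from expectation to high probability by the **bounded difference inequality** [14]. If $W$ is a function of $n$ independent variables, and changing any one of them changes $W$ by at most $b$, then

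$$\mathbb P[W\le\mathbb EW-t]\le\exp\left(-\frac{2t^2}{nb^2}\right)\qquad(t>0). \tag{2}$$

² In [9] the rate is written $\mathbb P[Yf(X)<0]$, which does not charge ties. That quantity is at most our $R(f)$ and equals it at $f^\star$, so our upper bounds apply to it too.

## 3 Main theoretical results

We number the theorems as in [9]. The first two relate ramp loss to classification, and the third is the main theorem. For a label probability $\eta$ and a prediction $\alpha$, the conditional risk is $C_\eta(\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$.

**Definition 1** ([3])**.** *The loss $\phi$ is classification-calibrated if $\inf_{\alpha(2\eta-1)\le0}C_\eta(\alpha)>\inf_\alpha C_\eta(\alpha)$ whenever $\eta\ne\frac12$.*

**Theorem 1.** *For $\eta\in[0,1]$, $\sigma=\operatorname{sign}(2\eta-1)$ and $\alpha\in\mathbb R$,*

$$C_\eta(\alpha)-C_\eta(\sigma)\ge|2\eta-1|\,\mathbb I[\sigma\alpha\le0].$$

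*In particular, ramp loss is classification-calibrated.*

Integrating this inequality compares the two excess risks.

**Theorem 2.** *Every measurable $f$ satisfies $0\le R(f)-R(f^\star)\le R_\phi(f)-R_\phi^\star$.*

It remains to bound the ramp risk of $\hat f_n$, which is where the new argument enters.

**Theorem 3.** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat f_n)-R(f^\star)\le\inf_{f\in\mathcal H}R_\phi(f)-R_\phi^\star+\left(3+2\sqrt{2\log\frac1\delta}\right)\lambda\sqrt{\frac kn}.$$

*If $\inf_{f\in\mathcal H}R_\phi(f)=R_\phi^\star$, then $R(\hat f_n)\to R(f^\star)$ in probability.*

This implies the theorem of [9], which has $8$ in place of $3$ and $\log(2/\delta)$ in place of $\log(1/\delta)$.

To see why the argument works, let $f_m$ be a minimizer for the first $m$ examples. Overfitting is measured by how much the loss on example $m$ drops from $f_{m-1}$ to $f_m$. The drop is at most $|\langle f_m-f_{m-1},Z_m\rangle|$. A stability proof would now bound $\|f_m-f_{m-1}\|$, but a non-convex minimizer can jump across the ball. We show instead that the inner product is non-negative. Its expectation is then a telescoping difference plus the error in estimating the single vector $\mathbb EZ_1$, however far the minimizer jumps.

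## 4 Conclusion

The generalization bound for ramp loss follows from a sign observation, the variance of a sample mean, and bounded differences. The estimation argument applies to every non-increasing Lipschitz margin loss, convex or not. The Rademacher method remains more general, since it needs no monotonicity, and its one-sided form gives $2$ in place of our $3$. The gain here is a proof that dispenses with that method altogether.

## Appendix

### Proof of Theorem 1

Let $c=\phi(-1)=\min\{2,1-s\}$. For every $u$ we have $\phi(u)+\phi(-u)\ge c$: either one term equals the cap $1-s$, or the sum is at least $(1-u)+(1+u)=2$. Also $\phi(u)\ge\mathbb I[u\le0]$, because $s\le0$. With $p=\min\{\eta,1-\eta\}$ and $u=\sigma\alpha$,

$$C_\eta(\alpha)=(1-2p)\,\phi(u)+p\,\big(\phi(u)+\phi(-u)\big)\ge|2\eta-1|\,\mathbb I[u\le0]+pc.$$

Since $C_\eta(\sigma)=pc$, the theorem follows. ∎

### Proof of Theorem 2

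By Theorem 1, $f^\star$ minimizes the conditional risk at every point, so $R_\phi(f^\star)=R_\phi^\star$. If $\operatorname{sign}f(x)\neq f^\star(x)$, then $f^\star(x)f(x)\le0$. Theorem 1 therefore gives

$$R(f)-R(f^\star)=\mathbb E\Big[|2\eta(X)-1|\,\mathbb I[\operatorname{sign}f(X)\ne f^\star(X)]\Big]\le R_\phi(f)-R_\phi^\star.\qquad∎$$

### Proof of Theorem 3

We first show that a set of functions with large risk is not expected to contain one with small empirical risk.

**Lemma 1.** *If $\mathcal F\subseteq\mathcal H$ is a fixed non-empty set on which $R_\phi\ge r$, then*

$$\mathbb E\inf_{f\in\mathcal F}\hat R_\phi(f)\ge r-\frac{3B}{\sqrt n}.$$

*Proof.* It suffices to treat finite $\mathcal F$. Indeed, $\hat R_\phi$ is bounded and continuous, so the general case follows by taking initial segments of a dense sequence in $\mathcal F$ and applying bounded convergence.

Fix an ordering of $\mathcal F$. For $0\le m\le n$, let $f_m$ be the first minimizer in $\mathcal F$ of

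$$L_m(f)=\sum_{i=1}^m\phi(\langle f,Z_i\rangle),\qquad L_0=0.$$

*The margin on the new example does not decrease:*

$$\langle f_m,Z_m\rangle\ge\langle f_{m-1},Z_m\rangle. \tag{3}$$

This is trivial if $f_m=f_{m-1}$. Otherwise, one of the inequalities

$$L_m(f_m)\le L_m(f_{m-1}),\qquad L_{m-1}(f_{m-1})\le L_{m-1}(f_m)$$

is strict, since the later of two functions in the ordering is selected only if it strictly beats the earlier one. Adding them gives $\phi(\langle f_m,Z_m\rangle)<\phi(\langle f_{m-1},Z_m\rangle)$. As $\phi$ is non-increasing, (3) follows.

Now use the optimality of $f_{m-1}$, and then the Lipschitz property together with (3):

$$\begin{aligned}L_m(f_m)-L_{m-1}(f_{m-1})&\ge\phi(\langle f_m,Z_m\rangle)\\&\ge\phi(\langle f_{m-1},Z_m\rangle)+\langle f_{m-1},Z_m\rangle-\langle f_m,Z_m\rangle.\end{aligned} \tag{4}$$

*The expectations telescope.* Put $\mu=\mathbb EZ_1$ and $a_m=\mathbb E\langle f_m,\mu\rangle$, so that $|a_m|\le B$. Since $f_{m-1}$ is independent of $Z_m$,

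$$\mathbb E\,\phi(\langle f_{m-1},Z_m\rangle)=\mathbb ER_\phi(f_{m-1})\ge r,\qquad \mathbb E\langle f_{m-1},Z_m\rangle=a_{m-1}.$$

Since $f_m$ is a symmetric function of $Z_1,\dots,Z_m$, the value $\mathbb E\langle f_m,Z_i\rangle$ is the same for all $i\le m$. The mean $\bar Z_m=\frac1m\sum_{i\le m}Z_i$ satisfies $\mathbb E\|\bar Z_m-\mu\|^2=\frac1m\mathbb E\|Z_1-\mu\|^2\le k/m$. Hence, by Cauchy–Schwarz,

$$\mathbb E\langle f_m,Z_m\rangle=a_m+\mathbb E\langle f_m,\bar Z_m-\mu\rangle\le a_m+\frac B{\sqrt m}.$$

Take expectations in (4), sum over $m$, and use $\sum_{m=1}^nm^{-1/2}\le2\sqrt n-1$:

$$\mathbb EL_n(f_n)\ge\sum_{m=1}^n\left(r+a_{m-1}-a_m-\frac B{\sqrt m}\right)\ge nr-2B-B(2\sqrt n-1)\ge nr-3B\sqrt n.$$

Dividing by $n$ proves the lemma. ∎

As in Wald's consistency argument [18], we now show that one good function beats all the bad ones. Let $\rho=\inf_{\mathcal H}R_\phi$, let $t=2B\sqrt{2\log(1/\delta)/n}$, and define

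$$\mathcal F=\left\{f\in\mathcal H:\ R_\phi(f)>\rho+\frac{3B}{\sqrt n}+t\right\}.$$

By Theorem 2, it suffices to show that $\mathbb P[\hat f_n\in\mathcal F]\le\delta$. We may assume that $\mathcal F$ is non-empty. Fix $g\in\mathcal H$ with $\gamma:=R_\phi(g)-\rho<t$, and set

$$W=\inf_{f\in\mathcal F}\hat R_\phi(f)-\hat R_\phi(g).$$

If $\hat f_n\in\mathcal F$, then $W\le0$. On the other hand, Lemma 1 gives $\mathbb EW\ge t-\gamma$. By (1), replacing one example changes $\hat R_\phi$ by at most $2B/n$ throughout $\mathcal H$, and hence changes $W$ by at most $4B/n$. By (2),

$$\mathbb P[\hat f_n\in\mathcal F]\le\mathbb P[W\le0]\le\exp\left(-\frac{n(t-\gamma)^2}{8B^2}\right).$$

We can choose $g$ to make $\gamma$ arbitrarily small, and the right side tends to $\delta$ as $\gamma\to0$. This proves the bound. If $\rho=R^\star_\phi$, the bound tends to zero as $n\to\infty$ for each fixed $\delta$, which gives consistency. ∎

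**Remark (non-separable spaces).** Without separability, Theorem 3 holds with $4$ in place of $3$, which still implies the bound of [9].

Take an orthonormal basis $(e_j)$ of $\mathcal H_{\mathcal K}$. Since $\sum_je_j(x)^2=\mathcal K(x,x)\le k$, only countably many $e_j$ have $\mathbb Ee_j(X)^2>0$. Let $\Pi$ be the orthogonal projection onto their closed span. Every function in $\ker\Pi$ vanishes almost surely, so $R_\phi(\Pi f)=R_\phi(f)$. For the same reason, and by independence, the vectors $U_i=Z_i-\Pi Z_i$ satisfy $\langle U_i,U_l\rangle=Y_lU_i(X_l)=0$ almost surely for $i\ne l$. Thus, almost surely, every $f\in\mathcal H$ satisfies

$$|\hat R_\phi(f)-\hat R_\phi(\Pi f)|\le\frac1n\sum_{i=1}^n|\langle f,U_i\rangle|\le\frac B{\sqrt n},$$

by the Cauchy–Schwarz and Bessel inequalities. So $\Pi\hat f_n$ minimizes $\hat R_\phi$ over the separable ball $\Pi\mathcal H$ to within $B/\sqrt n$. Run the proof above on that ball, with $4$ in the definition of $\mathcal F$ and the event $W\le B/\sqrt n$ in place of $W\le0$.
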